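\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,text={460pt,660pt},centering]{geometry}
\usepackage{amssymb,amsthm,mathrsfs,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\loss}{\mathrm{L}}
\newcommand{\Ls}{\mathrm{L}_\star}
\newcommand{\Cs}{C_\star}
\newcommand{\cs}{c_\star}
\newcommand{\cl}{\mathscr{L}^\infty}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Regularity and shape of the Pareto frontier]{Regularity and shape of the
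Pareto frontier for vaccination in a heterogeneous SIS model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Delmas, Dronnier and Zitt proved that, in a heterogeneous SIS model, the Pareto
frontier between the proportion of vaccinated individuals and the loss is a
continuous decreasing curve. The loss is either the effective reproduction
number or the endemic fraction of infected individuals.

Under the same hypothesis, we replace continuity and monotonicity by two-sided
estimates with optimal exponents. For the reproduction number, the optimal loss
has an explicit logarithmic modulus of continuity, and is locally H\"older with
exponent $1/m$ away from the ends of the frontier. For the endemic fraction, the
exponent is $1/(2^m-1)$ when the mean infectious period is finite. In both
cases the integer $m$ is given explicitly in terms of a norm of the kernel.
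Neither irreducibility nor a spectral gap is required.

We also prove a converse. For each loss the frontier satisfies a differential
inequality, and every positive $C^2$ arc which satisfies it strictly is a piece
of a Pareto frontier. This determines the closure of the set of all frontiers.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Suppose that a stock of vaccine is allocated optimally in a heterogeneous
population. One would like to know how much is gained from a few more doses, and
how much may be lost if a few doses are missing. Both quantities are increments
along the Pareto frontier of the problem in which a cost and a loss are
minimized simultaneously.

For the infinite-dimensional SIS model of~\cite{ddz-sis}, Delmas, Dronnier and
Zitt \cite[Theorem~1.1]{ddz} showed that this frontier is the graph of a
continuous decreasing function. Their proof rests on compactness and gives no
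modulus of continuity. It also leaves open which decreasing curves can occur.
This paper addresses these two points.

\subsection{Literature on the Pareto frontier}

The minimization of the reproduction number for finitely many groups is studied
in~\cite{hill,pogho}. For general kernels, the continuity of the losses is
proved in~\cite{ddz-topo} and conditions for convexity are given
in~\cite{ddz-Re}. Reducible kernels are treated in~\cite{ddz-cordon}, and
several frontiers are computed in~\cite{ddz-ex}. The closest quantitative
statement is the chord inequality of \cite[Lemma~3.2]{ddz}, which is the lower
bound in Theorem~\ref{thm:reg}~(i) below. We know of no earlier general modulus
of continuity for the optimal loss, and of no earlier converse.

Classical perturbation theory explains part of what follows. The spectrum of an
$N\times N$ matrix is H\"older with exponent $1/N$ in its entries~\cite{elsner},
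and the index of the Perron root is the length of the longest chain of classes
with maximal spectral radius~\cite{rothblum}. Logarithmic moduli are known for
spectra of operators in Schatten classes~\cite{bandtlow}, and effective Lipschitz
bounds for simple isolated eigenvalues~\cite{kloeckner}. On the nonlinear side,
T\"auber, Howard and Hinrichsen~\cite{thh} observed that the mean-field exponent
is halved at each step of a one-way chain of critical processes. Our extremal
examples are built on such chains. The main work here is to show that no kernel,
on any feature space, behaves worse.

\subsection{Main results}

\subsubsection{Costs and losses}

Let $(\Omega,\mathscr F,\mu)$ be a probability space of features,
$k:\Omega^2\to\R_+$ a measurable transmission kernel and $\gamma$ a measurable
recovery rate. We write $\norm{\cdot}_r$ for the norm of $L^r(\mu)$.

\begin{hyp}\label{hyp}
We have $0<\gamma\le 1$, and there are $q\in(1,+\infty]$ and $M<+\infty$ such
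that $\norm{k(x,\cdot)/\gamma(\cdot)}_q\le M$ for all $x\in\Omega$. We define
$p\in[1,+\infty)$ by $1/p+1/q=1$.
\end{hyp}

This is the hypothesis of \cite[Theorem~1.1]{ddz}. Indeed a bounded $\gamma$ is
brought below $1$ by a change of time unit, which affects neither loss, and the
condition for $q=+\infty$ implies the condition for every finite $q$.

The next-generation operator acts on the space $\cl$ of bounded measurable
functions by:
\[
  Tf(x)=\int_\Omega \frac{k(x,y)}{\gamma(y)}\,f(y)\,\mu(\rd y).
\]
Let $\Delta$ be the set of measurable functions from $\Omega$ to $[0,1]$. A
strategy $\eta\in\Delta$ gives the proportion of \textbf{non-vaccinated}
individuals of each feature. An \emph{equilibrium} for $\eta$ is a solution
$g\in\Delta$ of $(1-g)\,T(\eta\gamma g)=\gamma g$. There is a largest one,
denoted by $\g_\eta$, see~\cite{ddz-sis}. The cost and the two losses are:
\[
  C(\eta)=\int(1-\eta)\,\rd\mu,\qquad
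  R_e(\eta)=\rho\big(f\mapsto T(\eta f)\big),\qquad
  \I(\eta)=\int\eta\,\g_\eta\,\rd\mu,
\]
where $\rho$ is the spectral radius. Set $R_0=R_e(\un)$. We fix
$\loss\in\{R_e,\I\}$ and always assume that $\loss(\un)>0$, that is, $R_0>0$ in
the first case and $R_0>1$ in the second. Let:
\[
  \Ls(c)=\min\{\loss(\eta): C(\eta)\le c\},\qquad
  \Cs(\ell)=\min\{C(\eta):\loss(\eta)\le\ell\},\qquad \cs=\Cs(0).
\]
By \cite[Theorem~1.1]{ddz}, $\Ls$ is a continuous decreasing bijection from
$[0,\cs]$ onto $[0,\loss(\un)]$ with inverse $\Cs$, and it vanishes on
$[\cs,1]$. Its graph over $[0,\cs]$ is the Pareto frontier, that is, the set of
pairs $(C(\eta),\loss(\eta))$ with $\eta$ Pareto optimal.

\subsubsection{Regularity of the frontier}

The recovery rate enters our estimates through the function:
\[
  \omega(t)=\int_\Omega\frac{t}{\gamma+t}\,\rd\mu,\qquad t\ge0.
\]
It is continuous, increasing and concave, with $\omega(0)=0$. If the mean
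infectious period $\int\gamma^{-1}\rd\mu$ is finite, then $\omega(t)=O(t)$.

\begin{theorem}[Regularity of the Pareto frontier]\label{thm:reg}
Let Assumption~\ref{hyp} hold. For $0\le c<c'\le\cs$, set
$d=(c'-c)/(c')^{1/q}$.
\begin{enumerate}[(i)]
\item If $\loss=R_e$, then:
\[
  \frac{\Ls(c)}{1-c}\,(c'-c)\ \le\ \Ls(c)-\Ls(c')\ \le\
  \frac{16\,M}{\big(\log(1/d)\big)^{1/p}}.
\]
\item Let $\loss=R_e$ and $c_1\in(0,\cs)$. Let $m\ge1$ be the integer such that
$m<(M/\Ls(c_1))^p\le m+1$. There is a constant $K$ such that, whenever
$c'\le c_1$:
\[
  \Ls(c)-\Ls(c')\ \le\ K\,d^{1/m}.
\]
\item Let $\loss=\I$, and let $m\ge1$ be the integer such that $m<M^p\le m+1$.
There is a constant $K$ such that, on the whole frontier:
\[
  c'-c\ \le\ \Ls(c)-\Ls(c')\ \le\ K\,\omega\big(d^{1/(2^m-1)}\big).
\]
\end{enumerate}
When both inequalities defining $m$ are strict, $K$ depends only on $M$, $q$
and, in~(ii), on $\Ls(c_1)$.
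\end{theorem}

We have $d=c'-c$ if $q=+\infty$. In general $c'-c\le d\le(c'-c)^{1/p}$, and $d$
is of order $c'-c$ away from $c'=0$. The lower bounds say that $\Cs$ is locally
Lipschitz on $(0,R_0]$ for $\loss=R_e$, and $1$-Lipschitz for $\loss=\I$.

For instance, take $\gamma=1$, $k\le M$ and $\loss=\I$. Whatever the number of
groups, $\Ls$ is Lipschitz if $M\le2$, H\"older with exponent $1/3$ if $M\le3$,
with exponent $1/7$ if $M\le4$, and so on. The next result shows that neither
the exponents nor the thresholds can be improved. (For $m=1$ the exponent is
$1$, which is optimal by the lower bounds.)

\begin{proposition}[The exponents are optimal]\label{prop:sharp}
Let $q\in(1,+\infty]$.
\begin{enumerate}[(i)]
\item Let $m\ge2$ and $M^p>m$. There is a model with $m+1$ groups and $\gamma=1$
which satisfies Assumption~\ref{hyp} with $(q,M)$, and there are
$c_0\in(0,1)$ and $a>0$ such that, for all small $t>0$:
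\begin{align*}
  \Ls(c_0)&=1, & \Ls(c_0-t)&\ge 1+a\,t^{1/m} && \text{if }\loss=R_e,\\
  \Ls(c_0)&=0, & \Ls(c_0-t)&\ge a\,t^{1/(2^m-1)} && \text{if }\loss=\I.
\end{align*}
\item Let $\beta\in(1/p,1]$, or $\beta=1$ if $p=1$. There is a model satisfying
Assumption~\ref{hyp} with exponent $q$, and there is $a>0$, such that for
$\loss=R_e$ and all small $t>0$ we have $\Ls(\cs-t)\ge a\,(\log(1/t))^{-\beta}$.
\item Let $\mu(A)=1/2$, $k(x,y)=4\,\un_A(y)$, and let $\gamma:\Omega\to(0,1]$ be
any measurable function equal to $1$ on $A$. For $\loss=\I$ we have
$\Ls(\cs-t)\ge\omega(t)$ for all $t\in[0,\cs]$.
\end{enumerate}
\end{proposition}

Since $\omega(t)\ge\mu(\gamma\le t)/2$, Point~(iii) shows that for $\loss=\I$ no
modulus of continuity can be independent of $\gamma$.

\subsubsection{Shape of the frontier}

Let $\mathcal S_\loss$ be the set of continuous functions $\Phi:[0,1]\to\R_+$
such that, for all $0\le c<c'\le1$:
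\begin{align*}
  &(1-c)\,\Phi(c')\le(1-c')\,\Phi(c) &&\text{if }\loss=R_e,\\
  &\Phi(c')\le\big(\Phi(c)-(c'-c)\big)_+\ \text{ and }\ \Phi(0)\le1
  &&\text{if }\loss=\I.
\end{align*}
The lower bounds of Theorem~\ref{thm:reg} give $\Ls\in\mathcal S_\loss$. The
following converse shows that they imply every other constraint on the frontier
which is preserved by uniform limits.

\begin{theorem}[Possible shapes of the Pareto frontier]\label{thm:shape}
\leavevmode
\begin{enumerate}[(i)]
\item Let $c_1\in(0,1)$ and let $\Phi$ be a positive $C^2$ function on $[0,c_1]$
such that, on this interval:
\[
  (1-c)\,\Phi'(c)+\Phi(c)<0\quad\text{if }\loss=R_e;\qquad
  \Phi'(c)<-1\ \text{ and }\ \Phi(0)<1\quad\text{if }\loss=\I.
\]
Then there is a bounded positive kernel on $\Omega=[0,1]$, with the Lebesgue
measure and $\gamma=1$, for which $\Ls=\Phi$ on $[0,c_1]$. For $\loss=\I$ it can
be taken of rank one.
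\item The closure, for the uniform norm on $[0,1]$, of the set of the functions
$\Ls$ of all models satisfying Assumption~\ref{hyp} is $\mathcal S_\loss$.
\end{enumerate}
\end{theorem}

\begin{remark}
The closure cannot be omitted in~(ii), because $\mathcal S_\loss$ contains
functions which are too irregular to satisfy Theorem~\ref{thm:reg}~(i) when
$\loss=R_e$, and functions with $\Phi(0)=1$ when $\loss=\I$. We do not describe
the set of frontiers itself; in particular~(i) does not prescribe the last piece
of the frontier, over $[c_1,\cs]$.
\end{remark}

\subsubsection{An illustrative example: a chain of critical groups}

Here is a heuristic explanation of the exponents. Take $m$ groups, each exactly
critical on its own, with group $i$ infecting group $i+1$. Close the chain by a
small extra group, and vaccinate all of it except for a mass $t$. The
reproduction number $\lambda$ solves $(\lambda-1)^m\approx t$. At equilibrium we
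have $g_{i+1}^2\approx g_i$ and $g_1^2\approx t\,g_m$, so that
$g_m^{2^m-1}\approx t$. A critical group has mass at least $M^{-p}$, and this
limits the length of the chain. In a general model there are no such groups, and
we use level sets of suitable functions in their place.

\subsection{Structure of the paper}

Section~\ref{sec:loss} gives moduli of continuity for the two losses. In
Section~\ref{sec:front} we transfer them to the frontier and prove that they are
optimal. Section~\ref{sec:shape} contains the construction of models with a
prescribed frontier.

\section{Regularity of the loss functions}\label{sec:loss}

\subsection{The setting}

Assumption~\ref{hyp} is in force. We write $\norm{\cdot}$ for the supremum norm
and $\cl_+$ for the non-negative elements of $\cl$. Inequalities between
functions hold at every point. H\"older's inequality gives:
\begin{equation}\label{eq:holder}
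  \norm{Tf}\le M\norm{f}_p,\qquad\text{and in particular}\quad T\un\le M
  \quad\text{and}\quad R_0\le M.
\end{equation}
We shall use the following facts, valid for every $\eta\in\Delta$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Let $w\in\cl_+\setminus\{0\}$ and $\lambda\ge0$. If
$T(\eta w)\ge\lambda w$, then $R_e(\eta)\ge\lambda$. If $T(\eta w)\le\lambda w$
and $\inf w>0$, then $R_e(\eta)\le\lambda$. Both follow by iteration.
\item\label{F2} If $R_e(\eta)>0$, there is $v\in\cl_+\setminus\{0\}$ with
$T(\eta v)=R_e(\eta)v$. This is the Krein--Rutman theorem, as the square of the
operator is compact \cite[Lemma~3.7]{ddz-sis}.
\item\label{F3} If $g\in\Delta$ and $(1-g)T(\eta\gamma g)\ge\gamma g$, then
$g\le\g_\eta$ \cite[Lemma~4.3]{ddz-hit}. In particular $\g_\eta$ is
non-decreasing in $\eta$.
\item\label{F4} An equilibrium $g$ for $\eta$ is equal to $\g_\eta$ if and only
if $R_e(\eta(1-g))\le1$. This is \cite[Proposition~4.4]{ddz-hit} for the kernel
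$k(x,y)\eta(y)$. In particular $R_e(\eta)\le1$ implies $\I(\eta)=0$.
\end{enumerate}

Both losses are treated with the next lemma, a truncation argument in the spirit
of De Giorgi and Stampacchia. It says that an approximate strict subsolution
must put a definite amount of mass near each level below its maximum.

\begin{lemma}[Mass near a level]\label{lem:level}
Let $s\in\Delta$ and $\ell>0$ with $R_e(s)\le\ell$. Let $v,a\in\cl_+$ and
$\varepsilon\ge0$ satisfy $v+a\le\ell^{-1}T(sv)+\varepsilon$. For
$0<t<\norm v$, set $\psi_t=\min(v/t,1)\,\un_{\{a<t\}}$. Then:
\[
  M\norm{s\psi_t}_p\ge\ell\,(1-\varepsilon/t).
\]
\end{lemma}

\begin{proof}
Suppose that $\xi=\ell(t-\varepsilon)-tM\norm{s\psi_t}_p$ is positive. The
function $w=v-t\psi_t$ is at least $(v-t)_+$, so it is non-negative and
non-zero. At a point where $w>0$, either $a\ge t$ and $v=w$, or $a<t$ and
$v=w+t$. In both cases $v+a\ge w+t$, and~\eqref{eq:holder} gives at this point:
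\[
  T(sw)\ge\ell(v+a-\varepsilon)-tM\norm{s\psi_t}_p\ge\ell w+\xi.
\]
Hence $T(sw)\ge(\ell+\xi/\norm w)\,w$ everywhere. By~\ref{F1} this contradicts
$R_e(s)\le\ell$.
\end{proof}

In the rest of this section $\eta,\eta'\in\Delta$, and we write
$d_p=\norm{\eta'-\eta}_p\le1$.

\subsection{On the effective reproduction number}

\begin{proposition}\label{prop:Re}
Let $\ell>0$ satisfy $R_e(\eta)\le\ell<R_e(\eta')$, and set
$\delta=\min\big(1,(R_e(\eta')-\ell)/\ell\big)$. Let $m\in\mathbb N$ and
$\theta\in(0,1)$ be such that:
\begin{equation}\label{eq:count}
  (m+1)^{1/p}\,(1-\theta)^2\,\ell>M\norm\eta_p.
\end{equation}
Then $\ell\,\theta^{m+2}\delta^m<M d_p$.
\end{proposition}

\begin{proof}
By~\ref{F2} there is $v\in\cl_+$ with $\norm v=1$ and
$R_e(\eta')v=T(\eta'v)\le T(\eta v)+Md_p$. Thus Lemma~\ref{lem:level} applies
with $s=\eta$, $a=\delta v$ and $\varepsilon=Md_p/\ell$. Let
$t_j=\theta(\theta\delta)^j$ for $0\le j\le m$. If the conclusion fails, then
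$\varepsilon\le\theta t_m$, and so:
\begin{equation}\label{eq:each}
  M\norm{\eta\psi_{t_j}}_p\ge(1-\theta)\,\ell\qquad\text{for }0\le j\le m.
\end{equation}
Fix a point $x$ at which the $\psi_{t_j}$ do not all vanish, and let $J\le m$ be
the largest index with $\delta v(x)<t_J$. Then $\psi_{t_j}(x)=0$ for $j>J$ and
$\psi_{t_J}(x)\le1$. For $j<J$ we have
$\psi_{t_j}(x)\le t_J/(\delta t_j)\le\theta^{J-j}$. Therefore
$\sum_j\psi_{t_j}^p\le(\sum_j\psi_{t_j})^p\le(1-\theta)^{-p}$ on $\Omega$. Summing
the $p$-th powers of~\eqref{eq:each} gives
$(m+1)(1-\theta)^p\ell^p\le M^p\norm\eta_p^p\,(1-\theta)^{-p}$, which
contradicts~\eqref{eq:count}.
\end{proof}

\begin{corollary}\label{cor:log}
We have $|R_e(\eta')-R_e(\eta)|\le16M\,(\log(1/d_p))^{-1/p}$.
\end{corollary}

\begin{proof}
We may assume that $D=R_e(\eta')-R_e(\eta)$ is positive. Take
$\ell=R_e(\eta)+D/2\in[D/2,M]$, so that $\delta=D/(2\ell)$.
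Condition~\eqref{eq:count} holds with $\theta=1/2$ and $m=\lfloor u\rfloor$,
where $u=(4M/\ell)^p$. As $4\ell/D\ge1$, Proposition~\ref{prop:Re} gives:
\[
  \log\frac1{d_p}\le\log\frac{4M}\ell+m\log\frac{4\ell}D
  \le u\Big(1+\log\frac{4\ell}D\Big)\le u\Big(\frac{4\ell}D\Big)^p
  =\Big(\frac{16M}D\Big)^p.\qedhere
\]
\end{proof}

\subsection{On the fraction of infected individuals}

Here we assume $M\ge1$. Lemma~\ref{lem:level} alone would lead to the exponent
$1/2^m$. To reach the optimal one we need one more set of large mass, provided
by the following lemma.

\begin{lemma}[Mass on a single scale]\label{lem:scale}
Let $\theta\in(0,1/4)$. There is $b_0\ge M/\theta$, depending only on $M$ and
$\theta$, with the following property. Let $s\in\Delta$ and $f,h\in\cl_+$
satisfy $f\ne0$, $\inf h>0$, $f\le T(sf)$ and $T(s^2h)\le Mh$. Then for some
$\sigma>0$ we have $M\norm{s\un_H}_p\ge1-4\theta$, where:
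\[
  H=\Big\{\frac\sigma{b_0}\le h\le b_0\,\sigma,\quad
  f\ge\frac{\sigma\norm f}{b_0\norm h}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $A=(M/\theta)^4$, choose $\alpha\in(0,1/4]$ with $A^\alpha\le1+\theta$, and
set $b_0=(M/\theta)^{1/\alpha}\ge A$. The number $Z=\sup fh^{-\alpha}$ is finite
and at least $\norm f\norm h^{-\alpha}$. Pick $x$ with
$f(x)\ge(1-\theta)Zh(x)^\alpha$, and set $\sigma=h(x)$, $\tilde h=h/\sigma$ and
$\tilde f=f/(Z\sigma^\alpha)$. Then $\tilde f\le\tilde h^\alpha$ and
$T(s\tilde f)(x)\ge1-\theta$. We split the integral $T(s\tilde f)(x)$ in three
parts.

On $\{\tilde h>A\}$ we have
$\tilde f\le\tilde h^{1/4}\le(\theta/M)\tilde h^{1/2}$. The Cauchy--Schwarz
inequality gives
$T(s\tilde h^{1/2})(x)\le\big(T(s^2\tilde h)(x)\,T\un(x)\big)^{1/2}\le M$, so
this set contributes at most $\theta$. The set $\{\tilde f<\theta/M\}$ also
contributes at most $\theta$. On the remaining set
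$H_0=\{\tilde h\le A,\ \tilde f\ge\theta/M\}$ we have $\tilde f\le1+\theta$.
By~\eqref{eq:holder} we get:
\[
  M\norm{s\un_{H_0}}_p\ge\frac{1-3\theta}{1+\theta}\ge1-4\theta.
\]
Finally $H_0\subset H$. Indeed on $H_0$ we have
$1/b_0\le\tilde f^{1/\alpha}\le\tilde h\le b_0$ and, since $\sigma\le\norm h$,
also $f\ge(\theta/M)\norm f(\sigma/\norm h)^\alpha\ge\sigma\norm f/(b_0\norm h)$.
\end{proof}

\begin{proposition}\label{prop:I}
Let $m\ge1$ be an integer and $B<m+1$. There is $K$, depending only on $M$, $p$,
$m$ and $B$, such that if $\eta\le\eta'$ and
$M^p\int\eta'(1-\g_\eta)\,\rd\mu\le B$, then:
\[
  \I(\eta')-\I(\eta)\le K\,\omega\big(d_p^{1/(2^m-1)}\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the forces of infection.} Set $g=\g_\eta$, $s=\eta(1-g)$ and
$f=T(\eta\gamma g)$, so that $g=f/(\gamma+f)$. Define $g'$, $s'$, $f'$ in the
same way from $\eta'$. Let $h=f'-f$, $V=\norm h$ and $F=\norm{f'}$. By~\ref{F3}
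we have $g\le g'$ and $0\le h\le f'\le M$. A direct computation gives:
\[
  \gamma g'=(1-g')f',\qquad\gamma(g'-g)=(1-g)(1-g')h,\qquad
  1-g'=\frac{\gamma}{\gamma+f'}\le\frac1{1+f'}.
\]
Set $v=h/(1+f')$. From $h=T(\eta\gamma(g'-g))+T((\eta'-\eta)\gamma g')$ we
obtain:
\begin{equation}\label{eq:sub}
  v+vf'=h\le T(sv)+Md_pF.
\end{equation}
We also have $h\ge T(\eta'\gamma(g'-g))$ and
$\eta'(1-g)(1-g')\ge(s')^2$, so that:
\begin{equation}\label{eq:super}
  T\big((s')^2h\big)\le h\qquad\text{and}\qquad T(s'f')=f'.
\end{equation}
In Steps 2 and 3 we assume $V>0$ and bound $V$.

\smallskip
\emph{Step 2: heavy sets.} Fix $\theta\in(0,1/4)$ with
$(m+1)(1-4\theta)^p>B$. Let $\bar s=\eta'(1-g)$, which is at least $s$ and $s'$.
Call a measurable set $E$ \emph{heavy} if $M\norm{\bar s\un_E}_p\ge1-4\theta$. As
$M^p\norm{\bar s}_p^p\le B$, there cannot be $m+1$ pairwise disjoint heavy sets.

Let $b=2b_0$, with $b_0$ from Lemma~\ref{lem:scale}; note that
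$b\ge 2M/\theta>1+M$. For $t>0$ set:
\[
  W(t)=\{h>t/b,\ hf'<bt\}.
\]
Since $f'\ge h$, we have $hf'>t^2/b^2$ on $W(t)$. Consequently:
\begin{equation}\label{eq:disj}
  W(t)\cap W(t')=\emptyset\qquad\text{if }t'\le t^2/b^3.
\end{equation}
We claim that:
\begin{equation}\label{eq:heavy}
  W(t)\text{ is heavy}\qquad\text{if }b\,d_pF\le t\le V/b.
\end{equation}
Indeed $R_e(s)\le1$ by~\ref{F4}, and $t<V/(1+M)\le\norm v$.
By~\eqref{eq:sub}, Lemma~\ref{lem:level} applies with $\ell=1$, $a=vf'$ and
$\varepsilon=Md_pF\le\theta t$, and gives $M\norm{s\psi_t}_p\ge1-\theta$. Where
$\psi_t>\theta/M$, we have $h\ge v>t/b$ and $hf'\le(1+M)a<bt$. Thus
$\psi_t\le\un_{W(t)}+\theta/M$, and~\eqref{eq:heavy} follows.

\smallskip
\emph{Step 3: counting.} Define a decreasing sequence by $t_0=V/b$ and
$t_{i+1}=t_i^2/b^3$, so that $t_m=b^3(V/b^4)^{2^m}$. We shall prove that:
\begin{equation}\label{eq:goal}
  t_m<b^6d_pV.
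\end{equation}
Let $r=F/(b^5V)$, and suppose first that $r\le1$. By~\eqref{eq:disj} the sets
$W(t_0),\dots,W(t_m)$ are pairwise disjoint, so they are not all heavy.
By~\eqref{eq:heavy} we get $t_m<b\,d_pF\le b^6d_pV$.

Suppose now that $r>1$. Let $\xi=t_m/b^4\le V$. By~\eqref{eq:super} we have
$T((s')^2(h+\xi))\le M(h+\xi)$. Lemma~\ref{lem:scale}, applied to $s'$, $f'$ and
$h+\xi$, gives $\sigma>0$ such that the following set is heavy:
\[
  H=\{\sigma/b\le h+\xi\le b\sigma,\ f'\ge\sigma F/(bV)\}.
\]
Let $j$ be the smallest index in $\{0,\dots,m-1\}$ with $t_j<b^2\sigma$, and let
$j=m$ if there is none. Consider the $m+1$ sets:
\begin{equation}\label{eq:family}
  W(t_i)\ \ (0\le i<j),\qquad H,\qquad W(rt_i)\ \ (j<i\le m).
\end{equation}
Since $rt_0/b^3=F/b^9\le1$, we have $rt_{i+1}\le t_i$ for all $i$. In particular
all the levels appearing in~\eqref{eq:family} lie in $[rt_m,V/b]$.

Let us check that these sets are pairwise disjoint. We have
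$t_{i+1}=t_i^2/b^3$, and $rt_{i+1}\le(rt_i)^2/b^3$ because $r>1$. If $0<j<m$, we
also have $rt_{j+1}\le t_j=t_{j-1}^2/b^3$. So the sets $W(\cdot)$
in~\eqref{eq:family} are pairwise disjoint by~\eqref{eq:disj}. For $i<j$ we have
$h>t_i/b\ge b\sigma$ on $W(t_i)$, so this set does not meet $H$. If $j<m$, then
$\sigma>t_j/b^2\ge b^2\xi$. On $H$ we then have
$h\ge\sigma/b-\sigma/b^2\ge\sigma/b^2$, and therefore:
\[
  hf'\ge\frac{\sigma^2F}{b^3V}>\frac{t_j^2F}{b^7V}=b\,r\,t_{j+1}.
\]
So $H$ does not meet $W(rt_i)$ for $i>j$.

The sets~\eqref{eq:family} are thus not all heavy. As $H$ is heavy,
\eqref{eq:heavy} forces $rt_m<b\,d_pF$, which is~\eqref{eq:goal}.

\smallskip
\emph{Step 4: conclusion.} Set $\tau=d_p^{1/(2^m-1)}\in[d_p,1]$.
Inequality~\eqref{eq:goal} gives $V\le K_1\tau$, with $K_1\ge1$ depending only on
$b$ and $m$; this is also true if $V=0$. Next:
\[
  g'-g=\frac{\gamma h}{(\gamma+f)(\gamma+f')}\le\frac h{\gamma+h}
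  \le\frac V{\gamma+V}.
\]
Hence
$\I(\eta')-\I(\eta)=\int(\eta'-\eta)g'\,\rd\mu+\int\eta(g'-g)\,\rd\mu
\le\tau+\omega(K_1\tau)$. We have $\omega(K_1\tau)\le K_1\omega(\tau)$, and
$\omega(\tau)\ge\tau/2$ because $\gamma\le1$. The result follows with $K=2+K_1$.
\end{proof}

\section{Regularity of the Pareto frontier}\label{sec:front}

\subsection{Proof of Theorem~\ref{thm:reg}}

In~(ii) we have $\Ls(c_1)<R_0\le M$, and in~(iii) we have $1<R_0\le M$. So
$m\ge1$ in both cases. Write $D=\Ls(c)-\Ls(c')>0$.

\subsubsection{Lower bounds}

Let $\eta$ be Pareto optimal with cost $c$ and loss $\ell=\Ls(c)$. For
$\loss=R_e$ we argue as in \cite[Lemma~3.2]{ddz}: with $\theta=(1-c')/(1-c)$,
the strategy $\theta\eta$ has cost $c'$ and loss $\theta\ell$. This gives the
lower bound in~(i).

For $\loss=\I$ we vaccinate a fraction of the infected individuals; vaccinating
all of them is the strategy studied in~\cite{ddz-hit}. Let $g=\g_\eta$, which is
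everywhere less than $1$. For $\theta\in[0,1]$ set:
\[
  \eta_\theta=\eta\,\big(1-(1-\theta)g\big),\qquad
  g_\theta=\frac{\theta g}{1-(1-\theta)g}.
\]
We have $\eta_\theta g_\theta=\theta\eta g$ and
$g_\theta/(1-g_\theta)=\theta g/(1-g)$, so $g_\theta$ is an equilibrium for
$\eta_\theta$. It is the maximal one by~\ref{F4}, since
$\eta_\theta(1-g_\theta)=\eta(1-g)$. Hence $\eta_\theta$ has loss $\theta\ell$
and cost $c+(1-\theta)\ell$. Taking $\theta=0$ shows that $c'\le\cs\le c+\ell$.
We may thus choose $\theta$ with $(1-\theta)\ell=c'-c$, and we get $D\ge c'-c$.

\subsubsection{Upper bounds}

Let now $\eta$ be Pareto optimal with cost $c'$, and set
$\eta'=\eta+(1-c/c')(1-\eta)$. This strategy has cost $c$, and:
\[
  D\le\loss(\eta')-\loss(\eta),\qquad
  \norm{\eta'-\eta}_p\le(1-c/c')(c')^{1/p}=d.
\]
The upper bound in~(i) follows from Corollary~\ref{cor:log}.

For~(ii), consider the continuous function $x\mapsto M(1-x)^{1/p}/\Ls(x)$ on
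$[0,c_1]$. It is everywhere less than $M/\Ls(c_1)\le(m+1)^{1/p}$. So we can fix
$\theta\in(0,1)$ such that it is everywhere less than $(m+1)^{1/p}(1-\theta)^2$.
If $M/\Ls(c_1)<(m+1)^{1/p}$, then $\theta$ can be chosen in terms of this ratio
and $p$ only. Since $\norm\eta_p\le(1-c')^{1/p}$, Condition~\eqref{eq:count}
holds with $\ell=\Ls(c')$. In Proposition~\ref{prop:Re} we have $\delta\ge D/M$,
because $D\le M$ and $\ell\le M$. We conclude that
$(D/M)^m\le\theta^{-m-2}Md/\Ls(c_1)$.

For~(iii), if $M^p<m+1$ we apply Proposition~\ref{prop:I} with $B=M^p$. Suppose
that $M^p=m+1$. By~\ref{F4} the strategy $\eta(1-\g_\eta)$ has zero loss, so it
costs at least $\cs>0$. Thus $\int\eta'(1-\g_\eta)\,\rd\mu\le1-\cs+d$. If
$d\le\cs/2$, we apply Proposition~\ref{prop:I} with $B=(m+1)(1-\cs/2)$. If
$d>\cs/2$, then $\omega(d^{1/(2^m-1)})\ge\cs/4$ while $D\le1$, so the constant
$4/\cs$ suffices. \qed

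\subsection{Proof of Proposition~\ref{prop:sharp}}

\subsubsection{The H\"older exponents}

Fix $\kappa\in(0,1]$ with $m^{1/p}+\kappa<M$, and let $0<c_0\le1/(4m)$. Take
$\Omega=\{0,1,\dots,m\}$, with mass $c_0$ at $0$ and mass
$\nu=(1-c_0)/m\ge1/(2m)$ at each other point. Let $\gamma=1$, and let the
non-zero values of $k$ be:
\[
  k(i,i)=1/\nu\quad\text{and}\quad k(i,i-1)=\kappa\quad\text{for }1\le i\le m,
  \qquad k(0,m)=\kappa.
\]
Each row has $L^q$ norm at most $\nu^{-1/p}+\kappa$, which is at most $M$ for
small $c_0$. Below, $K$ denotes constants which depend only on $m$ and $\kappa$,
and not on $c_0$.

For $s\in\Delta$, the characteristic polynomial of $f\mapsto T(sf)$ is:
\[
  \lambda\prod_{i=1}^m(\lambda-s_i)-\kappa^{m+1}\nu^mc_0\prod_{i=0}^ms_i.
\]
It is non-negative for $\lambda\ge R_e(s)$. Therefore, if $\lambda\in[1,2]$,
$R_e(s)\le\lambda$ and $s_i\ge1/4$ for $1\le i\le m$, then:
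\begin{equation}\label{eq:char}
  c_0s_0\le K\prod_{i=1}^m(\lambda-s_i).
\end{equation}
The strategy $\un_{\{1,\dots,m\}}$ has cost $c_0$, with $R_e=1$ and $\I=0$. Let
now $t\in(0,c_0]$, let $\eta$ have cost at most $c_0-t$, and set
$u=\max_{1\le i\le m}(1-\eta_i)$. From $C(\eta)\ge c_0(1-\eta_0)+\nu u$ we get:
\begin{equation}\label{eq:budget}
  t+\nu u\le c_0\eta_0,\qquad\text{and thus}\quad u\le2mc_0\le1/2.
\end{equation}

For $\loss=R_e$, let $\delta=(R_e(\eta)-1)_+$; as $T\un\le2$ we have
$\delta\le1$. Inequality~\eqref{eq:char} with $s=\eta$ and $\lambda=1+\delta$,
together with~\eqref{eq:budget}, gives $t+\nu u\le K(\delta^m+u^m)$. Since
$m\ge2$, we have $Ku^m\le\nu u$ when $c_0$ is small enough. Then
$\delta\ge(t/K)^{1/m}$, so $\Ls(c_0-t)\ge1+(t/K)^{1/m}$. By continuity,
$\Ls(c_0)=1$.

For $\loss=\I$, let $\delta=\I(\eta)$ and $g=\g_\eta$. Suppose that
$\delta\le\delta_0$, where $\delta_0\le1/(8m)$ is chosen below. Then
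$g_i\le\delta/(\nu\eta_i)\le4m\delta\le1/2$ for $i\ge1$. We also have
$g_0\le1/2$, since $g_0/(1-g_0)=\kappa\nu\eta_mg_m\le1$. For $2\le i\le m$, the
equilibrium equation gives:
\[
  \kappa\nu\,\eta_{i-1}g_{i-1}=g_i\Big(\frac1{1-g_i}-\eta_i\Big)\le g_i(u+2g_i).
\]
Hence $g_{i-1}\le K(u+g_i^2)$, and by downward induction
$g_i\le K(u+\delta^{2^{m-i}})$ for $1\le i\le m$. By~\ref{F4} we may
apply~\eqref{eq:char} with $s=\eta(1-g)$ and $\lambda=1$. As $s_0\ge\eta_0/2$ and
$1-s_i\le u+g_i$, we obtain:
\[
  t+\nu u\le K\prod_{j=0}^{m-1}\big(u+\delta^{2^j}\big)
  \le K\delta^{2^m-1}+2^mK\,u\,(u+\delta).
\]
The second inequality comes from expanding the product: every term but one
contains a factor $u$ and at least one other factor. For $c_0$ and $\delta_0$
small enough, the last term is at most $\nu u$. We deduce that
$\Ls(c_0-t)\ge\min\big(\delta_0,(t/K)^{1/(2^m-1)}\big)$. This proves~(i).

\subsubsection{The logarithmic modulus}

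On $[0,1]$, with the Lebesgue measure and $\gamma=1$, take:
\[
  k(x,y)=(x-y)^{\beta-1}\un_{\{y<x\}}+\un_{\{y>3/4\}}.
\]
The condition on $\beta$ ensures that the rows are bounded in $L^q$. For
$\eta=\un_{[0,3/4]}$ only the Volterra part acts, and the $n$-th power of the
operator has norm at most $\Gamma(\beta)^n/\Gamma(n\beta+1)$. So $R_e(\eta)=0$
and $\cs\le1/4$.

Let $t\in(0,1/4]$ and let $\eta$ have cost at most $1/4-t$. Then
$\int_{3/4}^1\eta\ge t$ and $\int_0^{3/4}\eta\ge1/2$. Cut $[0,3/4]$ into
consecutive intervals $I_1,\dots,I_n$ with $\int_{I_i}\eta\ge1/(2n)$, set
$I_{n+1}=(3/4,1]$, and let $l_i$ be the length of $I_i$. With $Sf=T(\eta f)$ we
have:
\[
  S\un_{I_{n+1}}\ge t\,\un_{I_1},\qquad
  S\un_{I_i}\ge\frac{(l_i+l_{i+1})^{\beta-1}}{2n}\,\un_{I_{i+1}}
  \quad(1\le i\le n).
\]
The inequality of arithmetic and geometric means gives
$\prod_{i=1}^n(l_i+l_{i+1})\le(2/n)^n$. Hence
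$S^{n+1}\un_{I_{n+1}}\ge t\,(n^{-\beta}/4)^{n}\un_{I_{n+1}}$, and
$R_e(\eta)\ge t^{1/(n+1)}n^{-\beta}/4$. With $n=\lceil\log(1/t)\rceil$ we get
$\Ls(1/4-t)\ge n^{-\beta}/(4\mathrm e)$. Thus $\cs=1/4$, and~(ii) follows.

\subsubsection{The role of the recovery rate}

In the model of~(iii) we have $R_e(\eta)=4a$ with $a=\int_A\eta\,\rd\mu$, so
$\cs=1/4$. Let $t>0$, let $\eta$ have cost at most $1/4-t$, and set
$r=\int_{A^c}(1-\eta)\,\rd\mu$. Then $a\ge1/4+t+r$. The function
$f=T(\eta\gamma\g_\eta)$ is a positive constant which solves $f=4af/(1+f)$, so
$f=4a-1\ge t$. Therefore:
\[
  \I(\eta)=a-\frac14+\int_{A^c}\frac{\eta f}{\gamma+f}\,\rd\mu
  \ge t+r+\int_{A^c}\frac t{\gamma+t}\,\rd\mu-r\ge\omega(t).
\]
This ends the proof of Proposition~\ref{prop:sharp}. \qed

\section{Models with a prescribed Pareto frontier}\label{sec:shape}

In this section $\Omega=[0,1]$, $\mu$ is the Lebesgue measure and $\gamma=1$. We
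use the non-vaccinated mass $n=1-c$ as a variable.

\subsection{Ordered kernels}

Say that a bounded kernel is \emph{ordered} if $k(x',y')\ge k(x,y)$ whenever
$x'\ge x$, $y'\ge y$ and $x'-y'$ has the same sign as $x-y$. The optimality of
greedy vaccination for monotone kernels is announced in
\cite[Section~1.5]{ddz-old}. We need the following variant, which allows a jump
across the diagonal.

\begin{lemma}\label{lem:order}
If $k$ is ordered, then $\Ls(1-n)=\loss(\un_{[0,n]})$ for both losses and all
$n\in(0,1]$.
\end{lemma}

\begin{proof}
As the losses are non-decreasing, it is enough to prove
$\loss(\eta)\ge\loss(\un_{[0,n]})$ when $\int\eta=n$. For $y\in[0,n)$ let
$\varphi(y)=\inf\{x:\int_0^x\eta>y\}$. This map is increasing, satisfies
$\varphi(y)\ge y$, and sends the Lebesgue measure on $[0,n)$ to
$\eta(x)\,\rd x$. For $v\in\cl_+$, define $\hat v\in\cl_+$ by
$\hat v(\varphi(y))=v(y)$ for $y\in[0,n)$, and $\hat v=0$ outside the range of
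$\varphi$, which is a Borel set. For $x\in[0,n)$ we have:
\[
  T(\eta\hat v)(\varphi(x))=\int_0^nk(\varphi(x),\varphi(y))\,v(y)\,\rd y
  \ge T(\un_{[0,n]}v)(x).
\]
If $\lambda=R_e(\un_{[0,n]})$ is positive, take for $v$ the eigenfunction
from~\ref{F2}. It is not identically zero on $[0,n)$, and
$T(\eta\hat v)\ge\lambda\hat v$. So $R_e(\eta)\ge\lambda$ by~\ref{F1}. Take next
for $v$ the maximal equilibrium for $\un_{[0,n]}$. Then
$(1-\hat v)T(\eta\hat v)\ge\hat v$, and~\ref{F3} gives
$\I(\eta)\ge\int\eta\hat v=\int_0^nv=\I(\un_{[0,n]})$.
\end{proof}

\subsection{Monotone solutions of a Volterra equation}

Prescribing $\loss(\un_{[0,n]})$ for all $n$ leads to an integral equation. To
use Lemma~\ref{lem:order}, we need its solution to be non-decreasing.

\begin{lemma}\label{lem:volterra}
Let $n_0\in(0,1)$ and let $G$ be a positive $C^2$ function on
$[0,1]\times[n_0,1]$. Suppose that $Q(y,n)=-\partial_nG(y,n)/G(n,n)$ is positive
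and satisfies:
\begin{equation}\label{eq:Q}
  \int_0^{n_0}Q(y,n_0)\,\rd y\ge1\qquad\text{and}\qquad
  Q(n,n)+\partial_n\log Q(y,n)\ge0\quad\text{for }y\le n.
\end{equation}
Then there is a positive, bounded, non-decreasing function $\chi$ on $[0,1]$ such
that:
\begin{equation}\label{eq:volterra}
  \int_0^n\chi(y)\,G(y,n)\,\rd y=1\qquad\text{for all }n\in[n_0,1].
\end{equation}
\end{lemma}

\begin{proof}
On $[0,n_0)$, let $\chi$ be the constant $\chi_0$ for which~\eqref{eq:volterra}
holds at $n=n_0$. On $[n_0,1]$, define $\chi$ by
$\chi(n)=\int_0^n\chi(y)Q(y,n)\,\rd y$. This is a Volterra equation of the second
kind with positive $C^1$ data, so Picard iteration gives a positive $C^1$
solution on $[n_0,1]$. The derivative of the left-hand side
of~\eqref{eq:volterra} is
$G(n,n)\big(\chi(n)-\int_0^n\chi(y)Q(y,n)\,\rd y\big)=0$, which
proves~\eqref{eq:volterra}. The first condition in~\eqref{eq:Q} gives
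$\chi(n_0)\ge\chi_0$. The second one gives, on $[n_0,1]$:
\[
  \chi'(n)=\int_0^n\chi(y)\,Q(y,n)\,\big(Q(n,n)+\partial_n\log Q(y,n)\big)\,\rd y
  \ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}

For Point~(i), set $n_0=1-c_1$ and $\lambda(n)=\Phi(1-n)$ for $n\in[n_0,1]$. Primes
denote derivatives in $n$, and $\Lambda$ is a large constant.

\subsubsection{The loss $R_e$}

The hypothesis reads $n\lambda'>\lambda>0$. Take
$G(y,n)=\mathrm e^{\Lambda y/\lambda(n)}/\lambda(n)$. Then:
\[
  Q(y,n)=\frac{\lambda'}{\lambda^2}\,(\lambda+\Lambda y)\,
  \mathrm e^{-\Lambda(n-y)/\lambda}
  =\frac{\lambda'}\lambda\,\partial_y\big(y\,\mathrm e^{-\Lambda(n-y)/\lambda}\big).
\]
So $Q>0$ and $\int_0^nQ(y,n)\,\rd y=n\lambda'/\lambda>1$. Moreover:
\[
  Q(n,n)+\partial_n\log Q(y,n)=\frac{\lambda''}{\lambda'}-\frac{\lambda'}\lambda
  +\Lambda\,\frac{n\lambda'-\lambda}{\lambda^2}
  +\frac{\lambda'}{\lambda+\Lambda y}+\frac{\Lambda(n-y)\lambda'}{\lambda^2}.
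\]
The last two terms are non-negative for $y\le n$. The sum of the first three is
positive on $[n_0,1]$ for $\Lambda$ large. Let $\chi$ be given by
Lemma~\ref{lem:volterra}, and consider the ordered kernel:
\[
  k(x,y)=\Lambda\,\un_{\{y<x\}}+\chi(y).
\]
Fix $n\in[n_0,1]$, write $\lambda=\lambda(n)$ and let
$v(x)=\mathrm e^{\Lambda\min(x,n)/\lambda}$. By~\eqref{eq:volterra} we have
$T(\un_{[0,n]}v)=\lambda(v-1)+\lambda=\lambda v$. Thus
$R_e(\un_{[0,n]})=\lambda(n)$ by~\ref{F1}, and Lemma~\ref{lem:order} gives
$\Ls(1-n)=\Phi(1-n)$.

\subsubsection{The loss $\I$}

Now $\lambda>0$, $\lambda'>1$ and $n-\lambda(n)\ge1-\lambda(1)>0$. Set:
\[
  z(n)=\frac{\mathrm e^{\Lambda\lambda(n)}-1}
  {\mathrm e^{\Lambda n}-\mathrm e^{\Lambda\lambda(n)}},\qquad
  G(y,n)=\frac1{\mathrm e^{-\Lambda y}+z(n)},\qquad g_n(y)=z(n)\,G(y,n)\in(0,1).
\]
This choice of $z$ gives $1+z\,\mathrm e^{\Lambda n}=(1+z)\,\mathrm e^{\Lambda\lambda}$,
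and therefore:
\begin{equation}\label{eq:mass}
  \int_0^ng_n(y)\,\rd y=\frac1\Lambda\log\frac{1+z\,\mathrm e^{\Lambda n}}{1+z}
  =\lambda(n).
\end{equation}
We have $\log z=\Lambda(\lambda-n)+\log(1-\mathrm e^{-\Lambda\lambda})
-\log(1-\mathrm e^{-\Lambda(n-\lambda)})$, and the last two terms tend to $0$ in
$C^2([n_0,1])$ as $\Lambda\to\infty$. So, uniformly on $[n_0,1]$:
\[
  \frac{z'}z=\Lambda(\lambda'-1)+o(1),\qquad
  \frac{z''}{z'}=\frac{z'}z+\frac{(z'/z)'}{z'/z}=\Lambda(\lambda'-1)+O(1).
\]
For $\Lambda$ large, $Q(y,n)=z'G(y,n)^2/G(n,n)$ is thus positive, and it is at
least $(z'/z)\,g_n(y)^2$. By~\eqref{eq:mass} and the Cauchy--Schwarz inequality,
$\int_0^nQ(y,n)\,\rd y\ge\lambda^2z'/z$, which exceeds $1$ for $\Lambda$ large.
For $y\le n$ we also have:
\[
  Q(n,n)+\partial_n\log Q(y,n)
  =\frac{z''}{z'}+2z'\big(G(n,n)-G(y,n)\big)-\frac\Lambda{1+z\,\mathrm e^{\Lambda n}}
  \ge\frac{z''}{z'}-\Lambda\,\mathrm e^{-\Lambda\lambda},
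\]
which is positive for $\Lambda$ large. Let $\chi$ be given by
Lemma~\ref{lem:volterra}, and consider the ordered kernel of rank one:
\[
  k(x,y)=\mathrm e^{\Lambda x}\,\chi(y).
\]
By~\eqref{eq:volterra} we have
$T(\un_{[0,n]}g_n)(x)=z\,\mathrm e^{\Lambda x}=g_n(x)/(1-g_n(x))$, so $g_n$ is an
equilibrium for $\un_{[0,n]}$. It is the maximal one by~\ref{F4}, because:
\[
  R_e\big(\un_{[0,n]}(1-g_n)\big)
  =\int_0^n\chi(y)\,\mathrm e^{\Lambda y}(1-g_n(y))\,\rd y
  =\int_0^n\chi(y)\,G(y,n)\,\rd y=1.
\]
Now~\eqref{eq:mass} and Lemma~\ref{lem:order} give $\Ls(1-n)=\lambda(n)$ on
$[n_0,1]$. This proves Point~(i).

\subsubsection{The closure}

The set $\mathcal S_\loss$ is closed, and it contains every $\Ls$ by
Theorem~\ref{thm:reg}. Conversely, let $\Phi\in\mathcal S_\loss$. It is
non-increasing and $\Phi(1)=0$. We may assume $\Phi\ne0$, since the zero function
is the limit of the functions $c\mapsto(\varepsilon-c)_+$ of $\mathcal S_\loss$.

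Given $\varepsilon>0$, choose $c_1\in(0,1)$ with $0<\Phi(c_1)<\varepsilon$. On
$[0,c_1]$ set $r(c)=\Phi(c)/(1-c)$ if $\loss=R_e$, and $r(c)=\Phi(c)+c$ if
$\loss=\I$. This function is continuous and non-increasing. Its Bernstein
polynomials are non-increasing, agree with it at $0$ and converge to it
uniformly. Subtracting from one of them a small positive multiple of $1+c$, we
get a polynomial $\tilde r$, as close to $r$ as we wish, with $\tilde r'<0$ and
$\tilde r(0)<r(0)$. Set $\tilde\Phi(c)=(1-c)\tilde r(c)$ if $\loss=R_e$, and
$\tilde\Phi(c)=\tilde r(c)-c$ if $\loss=\I$. We can ensure that $\tilde\Phi$ is
positive and within $\varepsilon$ of $\Phi$ on $[0,c_1]$.

Point~(i) gives a model with $\Ls=\tilde\Phi$ on $[0,c_1]$. On $[c_1,1]$, both
$\Ls$ and $\Phi$ take their values in $[0,2\varepsilon]$ by monotonicity. Hence
$|\Ls-\Phi|\le2\varepsilon$ on $[0,1]$, and Point~(ii) follows. \qed

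\subsection{Summary of the results}

Table~\ref{tab} collects the conclusions in the simplest case, where $\gamma=1$
and $k\le M$. For $\loss=R_e$, the H\"older exponent is the one on the part of
the frontier where $\Ls\ge\ell$, with $0<\ell<R_0$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & $\loss=R_e$ & $\loss=\I$\\
\midrule
Optimal cost $\Cs$ & locally Lipschitz on $(0,R_0]$ & $1$-Lipschitz\\
Best H\"older exponent of $\Ls$ & $1/m$, with $m=\lceil M/\ell\rceil-1$
 & $1/(2^m-1)$, with $m=\lceil M\rceil-1$\\
Worst order of $\Ls(\cs-t)$ & $1/\log(1/t)$ & $t^{1/(2^m-1)}$\\
Shape constraint on $[0,\cs)$ & $\Ls(c)/(1-c)$ non-increasing
 & $\Ls(c)+c$ non-increasing\\
\bottomrule
\end{tabular}
\medskip
\caption{The Pareto frontier for bounded kernels.}\label{tab}
\end{table}

\begin{thebibliography}{99}

\bibitem{bandtlow} O.~F. Bandtlow. Estimates for norms of resolvents and an
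application to the perturbation of spectra. \emph{Math. Nachr.} 267 (2004), 3--11.

\bibitem{ddz} J.-F. Delmas, D. Dronnier and P.-A. Zitt. Optimal vaccination
strategies for an heterogeneous SIS model. arXiv:2503.15960 (2025).

\bibitem{ddz-sis} J.-F. Delmas, D. Dronnier and P.-A. Zitt. An
infinite-dimensional metapopulation SIS model. \emph{J. Differential Equations}
313 (2022), 1--53.

\bibitem{ddz-hit} J.-F. Delmas, D. Dronnier and P.-A. Zitt. Vaccinating according
to the maximal endemic equilibrium achieves herd immunity. \emph{SIAM J. Appl.
Math.} (2025). Statement numbers refer to arXiv:2211.15463 (November 2022).

\bibitem{ddz-topo} J.-F. Delmas, D. Dronnier and P.-A. Zitt. Topological
properties of the effective reproduction number in an heterogeneous SIS model.
arXiv:2504.00055 (2025).

\bibitem{ddz-Re} J.-F. Delmas, D. Dronnier and P.-A. Zitt. The effective
reproduction number: convexity, concavity and invariance. \emph{J. Eur. Math.
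Soc.} 27 (2025), 3249--3274.

\bibitem{ddz-cordon} J.-F. Delmas, D. Dronnier and P.-A. Zitt. Optimal
vaccinations: cordons sanitaires, reducible population and optimal rays.
arXiv:2209.07381 (2022).

\bibitem{ddz-ex} J.-F. Delmas, D. Dronnier and P.-A. Zitt. Optimal vaccination:
various (counter) intuitive examples. arXiv:2112.08756 (2021).

\bibitem{ddz-old} J.-F. Delmas, D. Dronnier and P.-A. Zitt. Targeted vaccination
strategies for an infinite-dimensional SIS model. arXiv:2103.10330 (2021).

\bibitem{elsner} L. Elsner. An optimal bound for the spectral variation of two
matrices. \emph{Linear Algebra Appl.} 71 (1985), 77--80.

\bibitem{hill} A.~N. Hill and I.~M. Longini. The critical vaccination fraction
for heterogeneous epidemic models. \emph{Math. Biosci.} 181 (2003), 85--106.

\bibitem{kloeckner} B. Kloeckner. Effective perturbation theory for linear
operators. arXiv:1703.09425 (2017).

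\bibitem{pogho} G. Poghotanyan, Z. Feng, J.~W. Glasser and A.~N. Hill.
Constrained minimization problems for the reproduction number in meta-population
models. \emph{J. Math. Biol.} 77 (2018), 1795--1831.

\bibitem{rothblum} U.~G. Rothblum. Algebraic eigenspaces of nonnegative matrices.
\emph{Linear Algebra Appl.} 12 (1975), 281--292.

\bibitem{thh} U.~C. T\"auber, M.~J. Howard and H. Hinrichsen. Multicritical
behavior in coupled directed percolation processes. \emph{Phys. Rev. Lett.} 80
(1998), 2165--2168.

\end{thebibliography}
\end{document}
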